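\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage}
\usepackage{amsmath,amssymb,amsthm,dsfont,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\one}{\mathds{1}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}_{\ell}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Prediction intervals with controlled length:\\
a second-moment proof of the rates of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Denis, Hebiri and Zaoui proved rates of convergence for a plug-in prediction
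interval of prescribed expected length in heteroscedastic Gaussian regression.
We give a short, self-contained proof of their theorem, for the same estimator
and under the same assumptions. It rests on a deterministic inequality in which
the error on the threshold is multiplied by the error on the length. The
threshold then only has to be bounded, and the mean squared error of the density
estimator at a fixed point replaces its sup-norm error. No exponential
inequality, peeling argument or uniform convergence result is used. We also
recover their consistency theorem under weaker conditions.
\end{abstract}

\section{Introduction}

A prediction interval is informative only if it is reasonably short. One way to
ensure this is to fix its expected length $\ell$ in advance and to make the
probability of missing the label as small as possible. Denis, Hebiri and
Zaoui~\cite{DHZ22} studied this problem in heteroscedastic Gaussian regression.
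The best predictor keeps the values $y$ at which the conditional density
$p(y|\bx)$ exceeds a threshold $\lambda$. Their procedure builds an estimator
$\hat p$ from $n$ labeled observations and a threshold $\hat\lambda$ from $N$
unlabeled ones. Their main theorem \cite[Theorem~2]{DHZ22} says that, with
nearest-neighbor estimators in dimension $d$ and margin exponent $\alpha$, the
expected excess risk is at most
\begin{equation}
\label{eq:target}
n^{-(1+\alpha)/(d+2)}+\min(n,N)^{-(1+\alpha)}+N^{-1/2}\enspace,
\end{equation}
up to a constant and a power of $\log n$.

The difficulty is that $\hat\lambda$ depends on the whole function $\hat p$, so
an error made at one point affects the decision at every other point.
In~\cite{DHZ22} this is handled by bounding the displacement of the threshold by
the sup-norm of $\hat p-p$. That step calls for uniform convergence rates for
the estimators of the mean and the variance, which are taken from~\cite{DHZ20}.

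\paragraph*{Main contributions.}
We show that the displacement of the threshold need not be estimated.
Proposition~\ref{prop:comparison} bounds the excess risk by two terms. The first
is the integral of a function of the local error $|\hat p-p|$, so its
expectation can be bounded one point at a time. The second is a multiple of
$|\hat\lambda-\lambda|$ times the error on the length, so it is small as soon as
$\hat\lambda$ is bounded. Both are controlled by second moments and Markov's
inequality. This proves~\eqref{eq:target} (Theorem~\ref{thm:rates}). Every
ingredient, including the nearest-neighbor bounds, is proved below. We also give
short proofs of the length guarantee and the consistency theorem
of~\cite{DHZ22} (Proposition~\ref{prop:length} and
Theorem~\ref{thm:consistency}).

\paragraph{Related works.}
The framework, the estimator and the theorems are those of~\cite{DHZ22}, which
builds on work on set-valued classification~\cite{DH17,CDH19}. The only earlier
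proof of~\eqref{eq:target} that we know is the original one. We keep from it the
formula for the excess risk, the bound on the discretization error and, in a
shortened form, the first step of the consistency proof.

When the threshold is \emph{known}, it is classical that pointwise deviation
bounds and a margin condition give fast rates~\cite{AT07,RV09}. Our argument
brings the calibrated threshold back to that situation. For calibrated
thresholds the sup-norm is the usual tool. Besides~\cite{DHZ20,DHZ22}, see the
recent work of Ohn~\cite[Proposition~3.3]{Ohn26} on highest-density sets under a
coverage constraint. Ohn also shows that accuracy in an integrated norm is not
enough there. We use a different quantity, the largest pointwise mean squared
error.

The devices we combine are known. The cancellation of thresholds between two
sets of equal size is the Neyman--Pearson exchange argument. It yields the $L_1$
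bound of \cite[Proposition~4]{DHZ22}; see \cite[Theorem~9]{LJS21} for such a
bound in classification. These bounds do not give the exponent $1+\alpha$. To
get it, we keep the integral on the set where the two predictors disagree and
subtract one copy of the risk from two, as in the offset method of~\cite{LRS15}.
The length is controlled by the textbook inversion argument for sample
quantiles~\cite{Serfling80}. The bias--variance bound for nearest neighbors and
the use of uniform order statistics are standard~\cite{GKKW02,BD15}, as is the
fact that smoothness limits the margin exponent~\cite{AT07}.

\paragraph{Outline of the paper.}
Section~\ref{sec:framework} sets up the model. Section~\ref{sec:estimation}
describes the estimator and states the results. Section~\ref{sec:disc} compares
the two proofs, and Section~\ref{sec:conclusion} concludes. The proofs are in
the Appendix.

\section{General framework}
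\label{sec:framework}

Let $(\bX,Y)\in\bbR^d\times\bbR$ satisfy
\begin{equation*}
Y=f^*(\bX)+\sigma(\bX)\,\varepsilon\enspace,
\end{equation*}
with $\varepsilon$ standard Gaussian and independent of $\bX$. We write
$\varphi_{m,\tau}$ for the density of $\mathcal N(m,\tau^2)$, so that
$p(y|\bx)=\varphi_{f^*(\bx),\sigma(\bx)}(y)$, and $L$ for the Lebesgue measure.
The requested length $\ell>0$ is fixed. The letter $C$ denotes constants that
may depend on $\ell$, on the law of $(\bX,Y)$ and on the constants in the
hypotheses, but not on the sample sizes, the grid or the point considered.

\subsection{Assumptions}

One condition is in force throughout.
\begin{assumption}
\label{ass:sigma}
The function $\sigma$ takes its values in an interval
$[\sigma_0,\sigma_1]\subset(0,\infty)$.
\end{assumption}
The integrability and continuity conditions
\cite[Assumptions~2 and~3]{DHZ22} will not be needed.

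\subsection{Prediction interval with expected length}

A predictor returns a set $\Gamma(\bX,\zeta)\subset\bbR$, where $\zeta$ is an
auxiliary variable independent of everything else. We identify $\Gamma$ with the
measurable set $\{(\bx,z,y):y\in\Gamma(\bx,z)\}$ and put
\begin{equation*}
\nu=\bbP_{\bX}\otimes\bbP_{\zeta}\otimes L\enspace.
\end{equation*}
The expected length of $\Gamma$ is then $\cL(\Gamma)=\nu(\Gamma)$, and its error
rate is $1-\int_\Gamma p\dd\nu$. Define
\begin{equation*}
G(t)=\nu(p\ge t),\qquad \lambda=\inf\{t>0:G(t)\le\ell\},\qquad
\Gamma^*=\{p\ge\lambda\}\enspace.
\end{equation*}

\begin{proposition}
\label{prop:oracle}
We have $0<\lambda\le1/\ell$ and $\cL(\Gamma^*)=\ell$. Each $\Gamma^*(\bx)$ is
either empty or an interval centered at $f^*(\bx)$ of length at most
$1/\lambda$.
\end{proposition}

\subsection{Measures of performance}

As in~\cite{DHZ22}, the risk, the excess risk and the distance to $\Gamma^*$ are
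\begin{equation*}
R_\ell(\Gamma)=\bbP\big(Y\notin\Gamma(\bX,\zeta)\big)+\lambda\cL(\Gamma),\qquad
\cE(\Gamma)=R_\ell(\Gamma)-R_\ell(\Gamma^*),\qquad
\cH(\Gamma)=\nu(\Gamma\triangle\Gamma^*)\enspace.
\end{equation*}
For a data-driven predictor they are computed conditionally on the data.

\begin{proposition}
\label{prop:excess}
If $\cL(\Gamma)<\infty$, then, with $C_2=1/(\sqrt{2\pi}\sigma_0)$,
\begin{equation*}
\cE(\Gamma)=\int(\one_{\Gamma^*}-\one_{\Gamma})(p-\lambda)\dd\nu
=\int_{\Gamma\triangle\Gamma^*}|p-\lambda|\dd\nu\le C_2\cH(\Gamma)\enspace.
\end{equation*}
\end{proposition}
In particular $\cE\ge0$, so $\Gamma^*$ has the smallest error rate among
predictors of expected length at most $\ell$.

\section{Data-driven procedure}
\label{sec:estimation}

\subsection{Empirical prediction interval}

We recall the estimator of~\cite{DHZ22}. It has three parameters: a truncation
level $s$, a perturbation size $u>0$ and a grid size $M$. A sample
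$\mathcal D_n=\{(\bX_i,Y_i)\}_{i\le n}$ of independent copies of $(\bX,Y)$ gives
estimators $\hat f$ and $\tilde\sigma\ge0$ of $f^*$ and $\sigma$. Let
$\hat\sigma(\bx)$ be the point of $[s^{-1/2},s^{1/2}]$ nearest to
$\tilde\sigma(\bx)$, let $\zeta$ be uniform on $[0,u]$, and set
\begin{equation*}
\hat p(y|\bx,z)=\big(\varphi_{\hat f(\bx),\hat\sigma(\bx)}(y)+z\big)
\one_{\{|y|\le s\}}\enspace.
\end{equation*}
Divide $[-s,s]$ into $M$ closed cells of equal length and fix a point $y_j$ in
the $j$th cell. This covers the regular grids of $M$ points, with or without the
endpoints. From independent copies $(\bX_{n+i},\zeta_i)_{i\le N}$ of
$(\bX,\zeta)$, independent of $\mathcal D_n$, define
\begin{equation*}
\hat G(t)=\frac{2s}{MN}\sum_{i=1}^N\sum_{j=1}^M
\one_{\{\hat p(y_j|\bX_{n+i},\zeta_i)>t\}},\qquad
\hat\lambda=\inf\{t\ge0:\hat G(t)\le\ell\},\qquad
\hat\Gamma=\{\hat p\ge\hat\lambda\}\enspace.
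\end{equation*}

We always suppose that $s>\max(1,\ell/2)$. This is implicit in~\cite{DHZ22}: for
$s<1$ the range of $\hat\sigma$ is empty, and for $2s\le\ell$ the predictor is
the whole line and has infinite risk. The function $\hat G$ is nonincreasing and
right-continuous, with $\hat G(0)=2s>\ell$. Hence, for $t\ge 0$,
\begin{equation}
\label{eq:switch}
\hat\lambda\le t\iff\hat G(t)\le\ell\enspace.
\end{equation}
In particular $\hat\lambda>0$, and so $\hat\Gamma(\bx,z)\subset[-s,s]$.

\subsection{Theoretical guarantees}

The first statement is \cite[Proposition~3]{DHZ22} with an explicit constant. It
holds for any law of $(\bX,Y)$ and any estimators $\hat f$ and $\tilde\sigma$.

\begin{proposition}
\label{prop:length}
If $M>4\sqrt N$, then $\E\,|\cL(\hat\Gamma)-\ell|\le 4s/\sqrt N$.
\end{proposition}

The next inequality is the key to the rates.

\begin{proposition}
\label{prop:comparison}
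For every realization of the data,
\begin{equation*}
\cE(\hat\Gamma)\le
\int_{\hat\Gamma\triangle\Gamma^*}\big(2|\hat p-p|-|p-\lambda|\big)_+\dd\nu
+2\,|\hat\lambda-\lambda|\,|\cL(\hat\Gamma)-\ell|\enspace.
\end{equation*}
\end{proposition}
The integrand does not involve $\hat\lambda$. It vanishes unless the estimation
error exceeds half the distance from $p$ to the true threshold.

\paragraph*{Consistency result.}
Convergence in probability of the two estimators is enough for consistency.

\begin{theorem}
\label{thm:consistency}
Let $n,N\to\infty$, with $s=\log\min(n,N)$, $M>4\sqrt N$ and $u\to0$. If
$\hat f(\bX)\to f^*(\bX)$ and $\hat\sigma(\bX)\to\sigma(\bX)$ in probability,
then
\begin{equation*}
\E\big[\cE(\hat\Gamma)\big]\le C_2\,\E\big[\cH(\hat\Gamma)\big]\to0\enspace.
\end{equation*}
\end{theorem}
This contains \cite[Theorem~1]{DHZ22}, which assumes
$\sqrt s\,\E[(\hat f(\bX)-f^*(\bX))^2]\to0$ and
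$s^{5/2}\,\E|\hat\sigma^2(\bX)-\sigma^2(\bX)|\to0$.\footnote{We correct two
misprints in~\cite{DHZ22}. In its Theorem~1 the square on $\sigma$ is missing.
In its Theorem~2 the number of neighbors is printed as $n^{-2/d+2}$; the
intended value is $n^{2/(d+2)}$, as in~\cite{DHZ20}.}

\subsection{Rates of convergence}

The following conditions are Assumptions~4--6 of~\cite{DHZ22}. Regular sets are
understood as in~\cite{AT07}, and $B(\bx,r)$ is the closed Euclidean ball.

\begin{assumption}[Regularity]
\label{ass:lip}
Both $f^*$ and $\sigma^2$ satisfy a Lipschitz condition.
\end{assumption}

\begin{assumption}[Strong density]
\label{ass:density}
The law of $\bX$ is carried by a compact set $\cC$, on which it has a density
bounded away from $0$ and $\infty$. The set $\cC$ is regular: for some
$c_1,r_0>0$, we have $L(\cC\cap B(\bx,r))\ge c_1L(B(\bx,r))$ whenever
$\bx\in\cC$ and $0<r\le r_0$.
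\end{assumption}

\begin{assumption}[Margin]
\label{ass:margin}
For some $\alpha\ge0$ and $c_0,t_0>0$, we have
$\nu(|p-\lambda|\le t)\le c_0t^\alpha$ whenever $0<t\le t_0$.
\end{assumption}

\paragraph*{Estimators of regression and variance function.}
Let $I(\bx)$ index the $k$ points among $\bX_1,\dots,\bX_n$ nearest to $\bx$,
with ties broken by index. The $k$NN estimators are
\begin{equation}
\label{eq:knn}
\hat f(\bx)=\frac1k\sum_{i\in I(\bx)}Y_i,\qquad
\tilde\sigma^2(\bx)=\frac1k\sum_{i\in I(\bx)}\big(Y_i-\hat f(\bX_i)\big)^2
\enspace.
\end{equation}
As in~\cite{DHZ22}, the same sample is used for both.

\paragraph*{Rates of convergence.}
With these estimators the main theorem reads as follows.

\begin{theorem}
\label{thm:rates}
Suppose that Assumptions~\ref{ass:sigma}--\ref{ass:margin} hold. Use the
estimators~\eqref{eq:knn} with $k\asymp n^{2/(d+2)}$, and take
$s=\log\min(n,N)$, $M>4\sqrt N$ and $u=1/n$. Then
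\begin{equation*}
\E\big[\cE(\hat\Gamma)\big]\le
C\Big(s^3\log(n)\,n^{-(1+\alpha)/(d+2)}+\frac{s}{\sqrt N}\Big)\enspace.
\end{equation*}
\end{theorem}
Since $s\le\log n$, this gives~\eqref{eq:target}. Nothing is lost in the
logarithms: the original proof produces the factor $(s^3\log n)^{1+\alpha}$ in
the first term.

\section{Extension and other approach}
\label{sec:disc}

\subsection{Beyond Gaussian setting}

Proposition~\ref{prop:comparison} applies to any conditional density with
$\cL(\Gamma^*)=\ell$ and any bounded $\hat p$ with $\cL(\hat\Gamma)<\infty$.
Second moments suffice for Theorem~\ref{thm:rates} because its assumptions force
$\alpha\le1$ (Lemma~\ref{lem:gauss}). In a model that allows $\alpha>1$, the
computation~\eqref{eq:final} goes through with a pointwise moment of any order
$q>1+\alpha$, since
$\int_0^\infty t^\alpha\min(1,\delta^q/t^q)\dd t$ is a finite multiple of
$\delta^{1+\alpha}$.

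\subsection{The approach through the sup-norm}

The table lists the steps of the original proof and what replaces them.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.12\textwidth}|p{0.44\textwidth}|p{0.34\textwidth}}
Step & In~\cite{DHZ22} & Here\\ \hline
Length & Inverse transform lemma for processes, peeling, Hoeffding's inequality
& Markov's inequality at a fixed level\\
Threshold & Pseudo-oracle, whose threshold is compared with $\lambda$ through
the sup-norm, following~\cite{DHZ20,BL19}
& Proposition~\ref{prop:comparison} and $\hat\lambda\le1+2/\ell$\\
Density & Three-term decomposition with case distinctions, and a Gaussian tail
bound & Two partial derivatives\\
$k$NN & Sup-norm rates for the mean and the variance, quoted from~\cite{DHZ20}
& Bias and variance at one point, proved in Lemma~\ref{lem:knn}
\end{tabular}
\end{center}

\section{Conclusion}
\label{sec:conclusion}

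Under a length constraint, the calibrated threshold affects our bound on the
excess risk only through the amount by which the constraint is missed. The fast
rates of~\cite{DHZ22} therefore follow from pointwise second moments. Nearest
neighbors enter only through Lemma~\ref{lem:knn}, so Theorem~\ref{thm:rates}
holds for any estimators of $f^*$ and $\sigma$ whose mean squared error is at
most $Cn^{-2/(d+2)}$ at every point of $\cC$.

\newpage
\appendix

\section*{Appendix}

Section~\ref{app:tech} contains two lemmas. Sections~\ref{app:two}
and~\ref{app:three} prove the statements of the paper in order.

\section{Technical results}
\label{app:tech}

\subsection{Gaussian densities}

\begin{lemma}
\label{lem:gauss}
The partial derivatives of $\varphi_{m,\tau}(y)$ in $y$, $m$ and $\tau$ are at
most $\tau^{-2}$ in absolute value. Moreover, Assumptions~\ref{ass:sigma}
and~\ref{ass:margin} imply $\alpha\le1$.
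\end{lemma}

\begin{proof}
With $\xi=(y-m)/\tau$, the derivatives are $\mp\tau^{-2}\xi\varphi_{0,1}(\xi)$
and $\tau^{-2}(\xi^2-1)\varphi_{0,1}(\xi)$, which gives the first claim.

Since $\cL(\Gamma^*)=\ell>0$, the set $\Gamma^*(\bX)$ is nonempty with some
probability $\kappa>0$. When $\Gamma^*(\bx)$ is nonempty, the
$\sigma_0^{-2}$-Lipschitz function $p(\cdot|\bx)$ takes the value $\lambda$. It
thus stays within $t$ of $\lambda$ on an interval of length $2\sigma_0^2t$.
Hence $2\kappa\sigma_0^2t\le c_0t^\alpha$ for all small $t$, and $\alpha\le1$.
\end{proof}

\subsection{Pointwise error of the $k$NN estimators}

\begin{lemma}
\label{lem:knn}
Under Assumptions~\ref{ass:sigma}--\ref{ass:density}, for all $1\le k\le n$ and
$\bx\in\cC$,
\begin{equation*}
\E\big[(\hat f(\bx)-f^*(\bx))^2\big]
+\E\big[(\tilde\sigma(\bx)-\sigma(\bx))^2\big]
\le C\big((k/n)^{2/d}+1/k\big)\enspace.
\end{equation*}
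\end{lemma}

\begin{proof}
Since $\sigma\ge\sigma_0$, the function $\sigma$ is also Lipschitz. Let $K$ be a
Lipschitz constant for $f^*$ and $\sigma$. Let $\rho(\bx)$ be the distance from
$\bx$ to its $k$th nearest neighbor, and let $\E'$ be the expectation given
$\bX_1,\dots,\bX_n$. Adding squared bias and variance, we get for every
$\bx'\in\cC$, design points included,
\begin{equation}
\label{eq:mean}
\E'\big[(\hat f(\bx')-f^*(\bx'))^2\big]\le K^2\rho(\bx')^2+\sigma_1^2/k\enspace.
\end{equation}

For $i\in I(\bx)$, write the residual as
\begin{equation*}
Y_i-\hat f(\bX_i)=\sigma(\bx)\varepsilon_i+b_i,\qquad
b_i=\big(\sigma(\bX_i)-\sigma(\bx)\big)\varepsilon_i+f^*(\bX_i)-\hat f(\bX_i)
\enspace.
\end{equation*}
The ball $B(\bX_i,2\rho(\bx))$ contains $B(\bx,\rho(\bx))$, so
$\rho(\bX_i)\le2\rho(\bx)$. By~\eqref{eq:mean},
$\E'[b_i^2]\le C(\rho(\bx)^2+1/k)$. Put
$\|a\|_{\bx}^2=k^{-1}\sum_{i\in I(\bx)}a_i^2$, so that
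$\tilde\sigma(\bx)=\|\sigma(\bx)\varepsilon+b\|_{\bx}$. The triangle inequality
and the bound $|v-1|\le|v^2-1|$ for $v\ge0$ give
\begin{equation*}
|\tilde\sigma(\bx)-\sigma(\bx)|\le
\|b\|_{\bx}+\sigma_1\big|\|\varepsilon\|_{\bx}^2-1\big|\enspace.
\end{equation*}
As $\E'[(\|\varepsilon\|_{\bx}^2-1)^2]=2/k$, both conditional mean squared
errors at $\bx$ are at most $C(\rho(\bx)^2+1/k)$.

It remains to bound $\E[\rho(\bx)^2]$. By Assumption~\ref{ass:density}, the
function $F(r)=\bbP(\bX\in B(\bx,r))$ is continuous, and $r^d\le CF(r)$ for
$0\le r\le\operatorname{diam}\cC$. By continuity, $F(\rho(\bx))$ is the $k$th
smallest of $n$ independent uniform variables on $[0,1]$. By Jensen's
inequality,
\begin{equation*}
\big(\E[\rho(\bx)^2]\big)^d\le\E[\rho(\bx)^{2d}]\le C\,\E[F(\rho(\bx))^2]
=C\frac{k(k+1)}{(n+1)(n+2)}\le 2C\Big(\frac kn\Big)^2\enspace.\qedhere
\end{equation*}
\end{proof}

\section{Proof of Section~\ref{sec:framework}}
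\label{app:two}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
For $t>0$, the set $\{\varphi_{m,\tau}\ge t\}$ is empty or an interval centered
at $m$. Its length is at most $1/t$ because $\varphi_{m,\tau}$ has integral one.
Thus $G(t)\le1/t$. A Gaussian density takes each value at most twice, so
$\nu(p=t)=0$ and $G$ is continuous on $(0,\infty)$. Finally $G(t)\to\infty$ as
$t\downarrow0$. Therefore $\lambda>0$ and $\ell=G(\lambda)\le1/\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:excess}]
The first equality follows from
$R_\ell(\Gamma)=1-\int_\Gamma(p-\lambda)\dd\nu$. The second holds because
$p\ge\lambda$ exactly on $\Gamma^*$. The inequality holds because $p$ and
$\lambda$ lie in $[0,C_2]$.
\end{proof}

\section{Proof of Section~\ref{sec:estimation}}
\label{app:three}

\subsection{Length control}

\begin{proof}[Proof of Proposition~\ref{prop:length}]
We condition on $\mathcal D_n$ throughout. Let $\bar G(t)=\nu(\hat p>t)$ for
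$t\ge0$. Each $\hat p(\cdot|\bx,z)$ takes a given positive value at most twice.
Hence $\bar G$ decreases continuously from $2s$ to $0$, a value it reaches
because $\hat p$ is bounded, and $\cL(\hat\Gamma)=\bar G(\hat\lambda)$.

Each set $J=\{y:\hat p(y|\bx,z)>t\}$ is a subinterval of $[-s,s]$. At most two
cells meet both $J$ and its complement, so
\begin{equation}
\label{eq:grid}
\Big|\frac{2s}{M}\#\{j:y_j\in J\}-L(J)\Big|\le\frac{4s}{M}\le\frac{s}{\sqrt N}
\enspace.
\end{equation}
Thus $\hat G(t)$ is an average of $N$ independent variables in $[0,2s]$ whose
common mean is within $s/\sqrt N$ of $\bar G(t)$. It follows that
$\E[(\hat G(t)-\bar G(t))^2]\le2s^2/N$ for each fixed $t$.

Let $v>0$, and choose $t_\pm$ with $\bar G(t_\pm)=\ell\pm v$.
By~\eqref{eq:switch},
\begin{align*}
\bar G(\hat\lambda)>\ell+v&\implies\hat\lambda<t_+
\implies\hat G(t_+)\le\ell=\bar G(t_+)-v\enspace,\\
\bar G(\hat\lambda)<\ell-v&\implies\hat\lambda>t_-
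\implies\hat G(t_-)>\ell=\bar G(t_-)+v\enspace.
\end{align*}
If $\ell\pm v\notin[0,2s]$, the corresponding event on the left is empty and
$t_\pm$ is not needed. By Markov's inequality, each event has probability at
most $2s^2/(Nv^2)$. Therefore
\begin{equation*}
\E\,|\cL(\hat\Gamma)-\ell|\le
\int_0^\infty\min\Big(1,\frac{4s^2}{Nv^2}\Big)\dd v=\frac{4s}{\sqrt N}
\enspace.\qedhere
\end{equation*}
\end{proof}

\subsection{Excess-risk control}

\begin{proof}[Proof of Proposition~\ref{prop:comparison}]
Let $h=\one_{\Gamma^*}-\one_{\hat\Gamma}$. Then
$\int h\dd\nu=\ell-\cL(\hat\Gamma)$, and $h\cdot(\hat p-\hat\lambda)\le0$
everywhere by the definition of $\hat\Gamma$. Writing
$p-\lambda=(p-\hat p)+(\hat p-\hat\lambda)+(\hat\lambda-\lambda)$, we obtain
\begin{equation*}
\cE(\hat\Gamma)=\int h\cdot(p-\lambda)\dd\nu\le
\int_{\hat\Gamma\triangle\Gamma^*}|\hat p-p|\dd\nu
+(\hat\lambda-\lambda)\big(\ell-\cL(\hat\Gamma)\big)\enspace.
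\end{equation*}
Multiply by two and subtract the finite quantity
$\cE(\hat\Gamma)=\int_{\hat\Gamma\triangle\Gamma^*}|p-\lambda|\dd\nu$.
\end{proof}

\subsection{Consistency result}

This subsection is not used in the proof of Theorem~\ref{thm:rates}.

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
Let $\Gamma'=\{\hat p\ge\lambda\}$. One of $\hat\Gamma$ and $\Gamma'$ contains
the other, so
\begin{equation*}
\cH(\hat\Gamma)\le|\cL(\hat\Gamma)-\cL(\Gamma')|+\cH(\Gamma')
\le|\cL(\hat\Gamma)-\ell|+2\cH(\Gamma')\enspace.
\end{equation*}
By Propositions~\ref{prop:excess} and~\ref{prop:length}, it suffices to show
that $\E[\cH(\Gamma')]\to0$.

Up to one point, $\{\varphi_{m,\tau}\ge t\}$ is the interval with center $m$ and
half-length
\begin{equation*}
a(\tau,t)=\tau\sqrt{\big(-\log(2\pi\tau^2t^2)\big)_+}\enspace,
\end{equation*}
which is continuous on $(0,\infty)^2$. Once $u\le\lambda/2$, the length of
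$\Gamma'(\bX,\zeta)\triangle\Gamma^*(\bX)$ is therefore at most
\begin{equation*}
2|\hat f(\bX)-f^*(\bX)|
+2\big|a(\hat\sigma(\bX),\lambda-\zeta)-a(\sigma(\bX),\lambda)\big|
+L\big(\Gamma^*(\bX)\setminus[-s,s]\big)\enspace,
\end{equation*}
which tends to $0$ in probability. The same length is also at most
$2/\lambda+1/\lambda$. By bounded convergence, its expectation
$\E[\cH(\Gamma')]$ tends to $0$.
\end{proof}

\subsection{Rates of convergence}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
We always have $\cE(\hat\Gamma)\le1+2\lambda s$. Since $\min(n,N)=e^s$, this
proves the theorem when $s$ is below any given constant. We may thus suppose that
\begin{equation}
\label{eq:large}
\sup_{\cC}|f^*|+1/\lambda\le s,\qquad
s/\sqrt N\le se^{-s/2}\le\ell/2,\qquad
[\sigma_0,\sigma_1]\subset[s^{-1/2},s^{1/2}]\enspace.
\end{equation}
By the first condition, $\hat\Gamma\triangle\Gamma^*$ lies, up to a null set, in
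$S=\cC\times[0,u]\times[-s,s]$, which has measure $\nu(S)=2s$. We bound the two
terms of Proposition~\ref{prop:comparison}.

\emph{The threshold term.} Since $u\le1$, each interval
$\{y:\hat p(y|\bx,z)>1+2/\ell\}$ has length at most $\ell/2$.
By~\eqref{eq:grid} and~\eqref{eq:large}, $\hat G(1+2/\ell)\le\ell$. So
$\hat\lambda$, like $\lambda$, lies in $[0,1+2/\ell]$. By
Proposition~\ref{prop:length}, the threshold term has expectation at most
$Cs/\sqrt N$.

\emph{The integral.} Put $\Delta=|\hat p-p|$, $w=|p-\lambda|$ and
$\delta=n^{-1/(d+2)}$. By the last condition in~\eqref{eq:large}, both $\sigma$
and $\hat\sigma$ are at least $s^{-1/2}$, and
$|\hat\sigma-\sigma|\le|\tilde\sigma-\sigma|$. Lemmas~\ref{lem:gauss}
and~\ref{lem:knn} then give, at each point of $S$,
\begin{equation*}
\Delta\le s\big(|\hat f-f^*|+|\tilde\sigma-\sigma|\big)+1/n
\qquad\text{and}\qquad \E[\Delta^2]\le Cs^2\delta^2\enspace.
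\end{equation*}
Consequently, for all $t>0$,
\begin{equation*}
\bbP(2\Delta>t)\le Cs^2\min(1,\delta^2/t^2)\ \text{ on }S,\qquad
\nu\big(S\cap\{w\le t\}\big)\le Cs\min(1,t)^\alpha\enspace.
\end{equation*}
The first bound is Markov's inequality. The second is
Assumption~\ref{ass:margin} for $t\le\min(1,t_0)$, and follows from $\nu(S)=2s$
for larger $t$. Now $(2\Delta-w)_+=\int_0^\infty\one_{\{w\le t<2\Delta\}}\dd t$,
and $w$ does not depend on the data. By Fubini's theorem,
\begin{align}
\E\int_S(2\Delta-w)_+\dd\nu
&=\int_0^\infty\!\!\int_{S\cap\{w\le t\}}\bbP(2\Delta>t)\dd\nu\dd t\nonumber\\
&\le Cs^3\Big(\int_0^\delta t^\alpha\dd t
+\delta^2\int_\delta^1t^{\alpha-2}\dd t+\delta^2\Big)
\le Cs^3\delta^{1+\alpha}\Big(2+\log\frac1\delta\Big)\enspace.
\label{eq:final}
\end{align}
The last step uses $\alpha\le1$ (Lemma~\ref{lem:gauss}), which gives
$\delta^2\le\delta^{1+\alpha}$ and $t^{\alpha-2}\le\delta^{\alpha-1}/t$ for
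$t\ge\delta$. Since $2+\log(1/\delta)\le3\log n$, adding the two terms proves
the theorem.
\end{proof}

\end{document}
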